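\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bZ}{{\bm Z}}
\newcommand{\bb}{{\bm b}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Sharp sample size thresholds for family-size sampling of multi-type branching processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Individuals are drawn at random from generation $n$ of a supercritical multi-type branching process with growth rate $\rho$, and each reports the composition of its brood. Contador and Hanlon compared such a sample with an i.i.d.\ size biased sample when its size is $o(\rho^{n/2})$, so that it contains no siblings. We give a necessary and sufficient condition for the total variation distance between the two samples to vanish. Only finite offspring means are required, and extinction is allowed. With finite variances the condition is an explicit threshold for the sample size: the distance tends to zero below it and to one above it. For Poisson or geometric offspring the threshold is $\rho^n$ up to a power of $n$, provided the other eigenvalues of the mean matrix have modulus at most $\sqrt\rho$. A large second eigenvalue can push the threshold below $\rho^{n/2}$, so the absence of siblings is neither necessary nor sufficient for the i.i.d.\ approximation.
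\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $r_n$ individuals are drawn without replacement from generation $n$ of a supercritical branching process with $l$ types and growth rate $\rho$, and that each reports how many children of each type its parent had. Inference is straightforward if the reports can be treated as independent draws from one size biased law. Contador and Hanlon \cite{CH} study this approximation for $r_n=o(\rho^{n/2})$, in terms of characteristic functions. Here we determine exactly when it holds in total variation. The answer has two parts. One depends on the tails of the offspring laws and often permits samples almost as large as the population. The other depends on how fast the proportions of the types converge.

The single type problem goes back to Maki and McDunnough \cite{MM}. Both \cite{MM} and \cite{CH} give conditions under which the sampled individuals have distinct parents with high probability. This is a birthday problem, which explains the square root. Precise birthday thresholds for continuous time processes were recently found by Bruno, Hermange and Trevezas \cite{BHT}. The reports, however, do not say who is related to whom. For an urn with finitely many colours, Diaconis and Freedman \cite{DF} showed that drawing with and without replacement are indistinguishable as long as the sampling fraction vanishes; see Han and Niles-Weed \cite{HN} for related results on permutation mixtures. Our urn is random, may have an unbounded number of colours, and receives its balls in clusters whose size grows with the colour.

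With several types there is a further source of dependence, since all reports share the random composition of the parent generation. Kesten and Stigum \cite{KS2} found that the fluctuations of this composition change order when the second eigenvalue crosses $\sqrt\rho$. Rohe \cite{Rohe} and Yan, Hanlon, Roch and Rohe \cite{Yan} studied the effect of this transition on estimators in respondent-driven sampling. We will see that it must also be taken into account in the main theorem of \cite{CH}.

We keep most of the notation of \cite{CH}. Vectors are bold rows, $|\cdot|$ is the $L_1$ norm and $\|\cdot\|$ the Euclidean norm. We write $x\lesssim y$ for $x=O(y)$, and $x\asymp y$ if also $y\lesssim x$. Let $l\ge1$, fix $\bZ_0\in\mathbb N^l$ with $|\bZ_0|=1$, and put
$$\bZ_n=\sum_{i=1}^l\sum_{j=1}^{Z_{n-1,i}}\bm Y^{(i)}_{n-1,j},$$
where the broods $\bm Y^{(i)}_{\cdot,\cdot}$ are independent copies of $\bm Y^{(i)}\sim p_i$. Empty broods are allowed. The reproduction matrix is $M_{ij}=\E Y^{(i)}_j$, and $\mathcal F_n$ is the history up to generation $n$.

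\begin{ass}\label{ass:M}
The matrix $M$ is finite, some power of it has positive entries, and its Perron eigenvalue satisfies $\rho>1$.
\end{ass}

Let $\bb$ be the positive vector with $\bb M=\rho\bb$ and $|\bb|=1$. Write $\P^*$ and $\E^*$ for probability and expectation given survival. The following statement combines Hoppe's norming theorem \cite{Hoppe} with the almost sure convergence of type proportions \cite{KLPP}. Its last sentence is the Kesten--Stigum theorem \cite{KS1}.

\begin{thm}\label{thm:KS}
Under Assumption \ref{ass:M} there are constants $c_n>0$, the same for all initial types, such that $c_{n+1}/c_n\to\rho$ and $\bZ_n/c_n\to W\bb$ almost surely, where $W$ is finite and $\P^*(W>0)=1$. If $\E|\bm Y^{(i)}|\log^+|\bm Y^{(i)}|<\infty$ for all $i$, one can take $c_n=\rho^n$.
\end{thm}

We take $c_n=\rho^n$ whenever the last condition holds. Let $\bm X_1,\dots,\bm X_{r_n}$ be the broods of $r_n$ individuals drawn uniformly without replacement from generation $n$. If the generation is too small, the missing entries are set to $\bm 0$. Define
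$$q(\bu)=\sum_{i=1}^l b_ip_i(\bu),\qquad p_S(\bu)=\frac{|\bu|q(\bu)}{\rho},\qquad
d_n=\dtv\Big(\P^*\big((\bm X_1,\dots,\bm X_{r_n})\in\cdot\,\big),\ p_S^{\otimes r_n}\Big).$$
The main result of \cite{CH}, their Theorem 4, asserts that the characteristic functions of these two laws merge near the origin. Its hypotheses include $p_i(\bm 0)=0$, finite second moments and $r_n^2\rho^{-n}\to0$. The characteristic functions differ by at most $2d_n$ everywhere, so $d_n\to0$ is a stronger conclusion. Our only standing requirement on the sample is the following.

\begin{ass}\label{ass:r}
$r_n\to\infty$ and $r_n/c_n\to0$.
\end{ass}

Section \ref{sec:sib} measures the effect of siblings on the data. Section \ref{sec:main} states the main theorems and their consequences for estimation, Section \ref{sec:ex} works out examples, and Section \ref{sec:conc} concludes. The proofs are collected in Appendix \ref{sec:proof}.

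\section{Samples that contain siblings}\label{sec:sib}

Past the birthday range the sample does contain siblings. We first record this, and then ask how much of a trace they leave.

\subsection{The probability of avoiding siblings}

Let $D_n$ be the event that the sampled individuals have distinct parents.

\begin{lem}\label{lem:D}
Under Assumptions \ref{ass:M} and \ref{ass:r}, if $r_n^2/c_n\to\infty$ then $\P^*(D_n)\to0$.
\end{lem}

\subsection{The number of reports of a given brood}

Imagine a Poisson number of families of size $k$, whose members are sampled independently with probability $\varphi$. The next lemma compares the number of sampled members with a Poisson variable, in the squared Hellinger distance $H^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$.

\begin{lem}\label{lem:H}
Let $k\ge1$ be an integer, $\mu>0$ and $0<\varphi\le1/2$. Let $N\sim\Po(\mu)$ and, given $N$, let $C\sim\Bin(kN,\varphi)$. With $\eps=k\varphi$ and $\lambda=\mu\eps$,
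$$H^2\big(\mathcal L(C),\Po(\lambda)\big)\le52\min\{\eps^2,\eps\lambda,\lambda\}.$$
\end{lem}

We add these bounds over the support $\mathcal U$ of $p_S$. For real $r>0$ set
\begin{equation}\label{eq:Delta}
\eps_\bu=\frac{r|\bu|}{c_n},\qquad\lambda_\bu=rp_S(\bu),\qquad
\delta_\bu=\min\{\eps_\bu^2,\eps_\bu\lambda_\bu,\lambda_\bu\},\qquad
\Delta_n(r)=\sum_{\bu\in\mathcal U}\delta_\bu .
\end{equation}
Then $0<\Delta_n(r)\le r$, and
\begin{equation}\label{eq:scale}
a\Delta_n(r)\le\Delta_n(ar)\le a^2\Delta_n(r)\qquad(a\ge1).
\end{equation}
The \textbf{sibling threshold} $R_n$ is the unique solution of $\Delta_n(R_n)=1$. By \eqref{eq:scale}, $\Delta_n(r_n)$ tends to zero, stays bounded or tends to infinity exactly when $r_n/R_n$ does. Dominated convergence gives $\Delta_n(r)\to0$ for fixed $r$, so $R_n\to\infty$.

\section{Asymptotic independence and estimation}\label{sec:main}

\subsection{The criterion}

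Let $\bm B_n=\bZ_n/|\bZ_n|-\bb$ be the error in the type proportions. For a parent generation $\bz$, let $P_{n,\bz}$ be the law of the sample given $\bZ_{n-1}=\bz$, and put
$$\pi_\bz(\bu)=\frac{|\bu|\sum_iz_ip_i(\bu)}{|\bz M|}.$$

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:M} and \ref{ass:r} hold.
\begin{itemize}
\item[i)] $d_n\to0$ if and only if both of the following hold:
\begin{gather}
r_n/R_n\to0,\tag{C1}\label{C1}\\
\sqrt{r_n}\,\|\bm B_n\|\to0\quad\text{in $\P^*$-probability.}\tag{C2}\label{C2}
\end{gather}
\item[ii)] $d_n\to1$ if $r_n/R_n\to\infty$, and also if $\sqrt{r_n}\|\bm B_n\|\to\infty$ in $\P^*$-probability.
\item[iii)] Under \eqref{C1} alone, $\dtv\big(P_{n,\bZ_{n-1}},\pi_{\bZ_{n-1}}^{\otimes r_n}\big)\to0$ $\P^*$-almost surely.
\end{itemize}
\end{thm}

Thus \eqref{C1} makes the sample asymptotically i.i.d.\ given the parent generation, and \eqref{C2} allows the random law $\pi_{\bZ_{n-1}}$ to be replaced by $p_S$.

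\subsection{The role of the second eigenvalue}

Let $\gamma$ be the largest modulus of an eigenvalue of $M$ other than $\rho$, with $\gamma=0$ if $l=1$. Let $h$ be the size of the largest Jordan block among the eigenvalues of modulus $\gamma$. When the offspring laws have finite second moments, define the \textbf{type threshold}
$$\Gamma_n=\rho^{2n}/s_n^2\in(0,\infty],\qquad s_n^2=\E\big\|\bZ_n-|\bZ_n|\bb\big\|^2 .$$
Formula \eqref{eq:sn} below expresses $s_n$ through $M$ and the offspring covariances.

\begin{thm}\label{thm:spec}
Let Assumptions \ref{ass:M} and \ref{ass:r} hold.
\begin{itemize}
\item[i)] If $\gamma<\sqrt\rho$, in particular if $l=1$, then $d_n\to0$ if and only if $r_n/R_n\to0$.
\item[ii)] Suppose that $\E|\bm Y^{(i)}|^2<\infty$ for all $i$. Then
$$d_n\to0\iff\frac{r_n}{\min\{R_n,\Gamma_n\}}\to0,\qquad\text{and}\qquad
\frac{r_n}{\min\{R_n,\Gamma_n\}}\to\infty\implies d_n\to1.$$
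\item[iii)] Under the hypothesis of ii), $R_n/\rho^{n/2}\to\infty$ and
$$\Gamma_n\gtrsim\begin{cases}\rho^n,&\gamma<\sqrt\rho,\\ \rho^nn^{1-2h},&\gamma=\sqrt\rho,\\ (\rho/\gamma)^{2n}n^{2-2h},&\gamma>\sqrt\rho.\end{cases}$$
These are the exact orders of $\Gamma_n$ if $l\ge2$ and $\sum_i\mathrm{Cov}(\bm Y^{(i)})$ is nonsingular.
\end{itemize}
\end{thm}

For finite variances and $\gamma<\rho^{3/4}$, the admissible range therefore strictly contains the range $r_n=o(\rho^{n/2})$ of \cite{CH}. For $\gamma>\rho^{3/4}$ the approximation can fail inside that range, even for characteristic functions; see Section \ref{sec:rds}.

\subsection{Estimation}

When $d_n\to0$, every limit law proved for a statistic of $r_n$ i.i.d.\ observations from $p_S$ holds for the family-size sample too. This applies to maximum likelihood estimators, tests and confidence sets. For the moment estimator
$$\bm U_n=\frac1{r_n}\sum_{j=1}^{r_n}\frac{\bm X_j}{|\bm X_j|}$$
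of $\bb$ proposed in \cite{CH}, only the second condition matters. Let $\Sigma$ be the covariance matrix of $\bm X/|\bm X|$ for $\bm X\sim p_S$.

\begin{thm}\label{thm:mom}
Under Assumptions \ref{ass:M} and \ref{ass:r}, $\sqrt{r_n}(\bm U_n-\bb-\bm B_n)\to\mathcal N(\bm0,\Sigma)$ in law under $\P^*$, and for every $\bm t\in\mathbb R^l$
\begin{equation}\label{eq:cf}
\E^*e^{\mathrm i\sqrt{r_n}\langle\bm t,\bm U_n-\bb\rangle}=e^{-\bm t\Sigma\bm t^\top/2}\,\E^*e^{\mathrm i\sqrt{r_n}\langle\bm t,\bm B_n\rangle}+o(1).
\end{equation}
Consequently $\sqrt{r_n}(\bm U_n-\bb)\to\mathcal N(\bm0,\Sigma)$ in law if and only if \eqref{C2} holds.
\end{thm}

\section{Examples}\label{sec:ex}

\subsection{Common offspring laws}

\begin{prop}\label{prop:R}
Under Assumption \ref{ass:M}, the sibling threshold has the following order. The conditions on $q$ refer to $|\bu|\to\infty$ in $\mathbb N^l$.
\begin{center}\renewcommand{\arraystretch}{1.35}
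\begin{tabular}{ll}
\hline
Offspring laws&Order of $R_n$\\ \hline
bounded support&$\rho^n$\\
$-\log q(\bu)\asymp|\bu|\log|\bu|$ (e.g.\ Poisson)&$\rho^n(n/\log n)^{-(l+2)/2}$\\
$-\log q(\bu)\asymp|\bu|$ (e.g.\ geometric)&$\rho^nn^{-(l+2)/2}$\\
$q(\bu)\asymp|\bu|^{-l-a}$, $a>2$&$\rho^{n(1-\frac{l+2}{2(l+a)})}$\\
$q(\bu)\asymp|\bu|^{-l-2}$&$\rho^{n/2}n^{-1/2}$\\
$q(\bu)\asymp|\bu|^{-l-a}$, $1<a<2$&$\rho^{n(1-1/a)}$\\ \hline
\end{tabular}
\end{center}
\end{prop}

\subsection{A referral tree with two types}\label{sec:rds}

In a simple model of respondent-driven sampling, each respondent recruits two others. Each recruit independently shares the recruiter's status with probability $(1+\vartheta)/2$, where $0<\vartheta<1$. Then $\rho=2$, $\gamma=2\vartheta$, $\bb=(\frac12,\frac12)$ and $R_n\asymp2^n$. Since $2s_n^2=\E(Z_{n,1}-Z_{n,2})^2$, conditioning on $\mathcal F_{n-1}$ gives
$$s_n^2=4\vartheta^2s_{n-1}^2+2^{n-1}(1-\vartheta^2).$$
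The threshold $\min\{R_n,\Gamma_n\}$ thus has order $2^n$, $2^n/n$ or $\vartheta^{-2n}$, according as $2\vartheta^2$ is less than, equal to or greater than one.

Take $\vartheta=0.9$ and $r_n=\lceil1.3^n\rceil$. Since $1.3<\sqrt2$, Assumptions 1--3 of \cite{CH} hold. Since $1.3>\vartheta^{-2}$, we have $d_n\to1$, and \eqref{C2} fails. Now evaluate the characteristic functions of the sample and of $p_S^{\otimes r_n}$ at $(\bm t,\dots,\bm t)/\sqrt{r_n}$, a point of Euclidean norm $\|\bm t\|$. If their difference vanished for all small $\bm t$, then \eqref{eq:cf} and L\'evy's continuity theorem would give \eqref{C2}. So the conclusion of \cite[Theorem 4]{CH} fails here on every Euclidean ball of fixed radius about the origin. The normal limit for $\bm U_n$ in \cite[Theorem 6]{CH} fails as well. Under the assumptions of \cite{CH}, each of these two conclusions holds if and only if $r_n/\Gamma_n\to0$.

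\section{Conclusions}\label{sec:conc}

A family-size sample departs from the i.i.d.\ model in exactly two ways. Siblings make the counts of large broods overdispersed, which becomes visible at size $R_n$. The type proportions deviate from $\bb$, which for finite variances becomes visible at size $\Gamma_n$. Empty broods, left for future work in \cite{CH}, require only conditioning on survival.

Two questions are not settled here. We have not computed the limit of $d_n$ when $r_n$ is a constant multiple of the threshold. Also, when a variance is infinite and $\gamma\ge\sqrt\rho$, Theorem \ref{thm:main} applies, but we have not reduced \eqref{C2} to a deterministic rate.

\appendix
\section{Proofs of the lemmas and theorems}\label{sec:proof}

We use the following known facts.
\begin{itemize}
\item[(F1)] $H^2/2\le\dtv\le H$. The quantity $H^2$ is jointly convex, subadditive over products, and bounded by relative entropy. Also $H(\Po(a),\Po(a'))\le|\sqrt a-\sqrt{a'}|$.
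\item[(F2)] $\dtv(\Bin(k,p),\Po(kp))\le p$ \cite{BH}, and the relative entropy of $\Bin(k,p)$ from $\Po(kp)$ is at most $p^2/(1-p)$ \cite[Theorem 1]{KHJ}.
\item[(F3)] For an urn with $T$ balls of $k$ colours, the colour sequences of $r$ draws with and without replacement are at total variation distance at most $kr/T$ \cite{DF}.
\item[(F4)] (Kolmogorov--Rogozin, see \cite[Chapter 2]{Petrov}.) Put $\Lambda(\zeta,s)=\sup_x\P(x\le\zeta\le x+s)$ for $s>0$. For independent real $\zeta_j$, $\Lambda(\sum\zeta_j,s)\lesssim(\sum(1-\Lambda(\zeta_j,s)))^{-1/2}$, with an absolute constant.
\item[(F5)] Suppose that finite populations of size $T$ have uniformly bounded values and variances tending to $\tau^2$. If $r\to\infty$ and $r/T\to0$, then $\sqrt r$ times the error of the mean of $r$ draws without replacement converges in law to $\mathcal N(0,\tau^2)$ \cite{Hajek}.
\item[(F6)] For an $L^2$-bounded martingale starting at zero, the $L^{3/2}$ norms of the limit and of the square function are comparable \cite{Burk}.
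\end{itemize}

We write $r=r_n$. All arguments remain valid along subsequences. An initial segment of the sample is again a sample, so \emph{decreasing $r_n$ cannot increase $d_n$}.

Call a deterministic sequence $\bz=\bz_n\in\mathbb N^l$ \emph{regular} if $\rho\bz_n/c_n\to w\bb$ for some $w\in(0,\infty)$. By Theorem \ref{thm:KS}, $(\bZ_{n-1})_n$ is $\P^*$-almost surely regular, with $w=W$. Moreover $\dtv(\P^*,\P(\cdot\mid\bZ_{n-1}\ne\bm0))\to0$. Up to an error $o(1)$ in total variation, we may therefore draw $\bZ_{n-1}$ under $\P^*$ and let it reproduce without conditioning. In particular,
\begin{equation}\label{eq:mix}
d_n=\dtv\big(\E^*P_{n,\bZ_{n-1}},\,p_S^{\otimes r}\big)+o(1).
\end{equation}
Along a regular sequence, probabilities are conditional on $\bZ_{n-1}=\bz_n$, inequalities are asserted for large $n$, and implicit constants may depend continuously on $w$.

Let $N_\bu$ be the number of families with brood $\bu$ in generation $n$, let $T=|\bZ_n|=\sum|\bu|N_\bu$, and let $C_\bu$ be the number of reports equal to $\bu$. Put
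$$\mu_\bu=\sum_iz_ip_i(\bu),\qquad m=\sum_\bu|\bu|\mu_\bu,\qquad\varphi=\frac rm,\qquad\nu_\bu=\frac{c_nq(\bu)}\rho=\frac{\lambda_\bu}{\eps_\bu}.$$
Then $\Var N_\bu\le\E N_\bu=\mu_\bu$ and $\mu_\bu|\bu|\varphi=r\pi_\bz(\bu)$. Since every $b_i$ is positive, along a regular sequence we have, uniformly in $\bu\in\mathcal U$,
\begin{equation}\label{eq:reg}
\frac{\mu_\bu}{\nu_\bu}\to w,\qquad\frac m{c_n}\to w,\qquad\frac{\varphi|\bu|}{\eps_\bu}\to\frac1w,\qquad
\Big|\frac{\pi_\bz(\bu)}{p_S(\bu)}-1\Big|\lesssim\Big\|\frac\bz{|\bz|}-\bb\Big\|\to0.
\end{equation}
The law of large numbers gives, for each fixed $\bu\in\mathcal U$,
\begin{equation}\label{eq:lln}
T/m\to1\quad\text{and}\quad N_\bu/\mu_\bu\to1\quad\text{in probability.}
\end{equation}
In particular $T\ge r$ with probability tending to one.

Three auxiliary lemmas follow. The first replaces variance bounds, which are not available under Assumption \ref{ass:M}. Let $\psi(x)=\min\{x^2,x\}$ and
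$$\Phi_n(r)=\sum_{\bu\in\mathcal U}p_S(\bu)\min\{\eps_\bu,\sqrt r\}=\sum_{\bu\in\mathcal U}\nu_\bu\,\psi\big(\sqrt r|\bu|/c_n\big),\qquad\Phi_n=\Phi_n(r_n).$$
Write $\bar{\bm Y}^{(i)}=\bm Y^{(i)}-\E\bm Y^{(i)}$, $\bm\xi_k=\bZ_k-\bZ_{k-1}M$ and $A=I-\bm1^\top\bb$, where $\bm 1=(1,\dots,1)$. Then $\bZ_nA=|\bZ_n|\bm B_n$, and $\bm xA=\bm0$ exactly when $\bm x$ is a multiple of $\bb$.

\begin{lem}\label{lem:fluct}
If $r_n=O(R_n)$, then $\Phi_n\to0$. Whenever $\Phi_n\to0$, the following hold.
\begin{itemize}
\item[i)] Along a regular sequence, $\sqrt r\,(T/m-1)\to0$ in probability.
\item[ii)] If $A_0,A_1,\dots$ are matrices with $\|A_j\|\lesssim\theta^j$ for some $\theta<\sqrt\rho$, then $\sqrt r\,c_n^{-1}\sum_{k=1}^n\bm\xi_kA_{n-k}\to\bm0$ in probability.
\item[iii)] Condition \eqref{C2} implies $\sqrt{r_n}\,\|\bm B_{n-1}\|\to0$ in $\P^*$-probability.
\end{itemize}
\end{lem}

\begin{proof}
Suppose $\Delta_n(r)\le K^2$ with $K\ge1$. If $\eps_\bu>K$, the minimum defining $\delta_\bu$ must equal $\lambda_\bu$. These $\bu$ therefore contribute at most $K^2/\sqrt r$ to $\Phi_n$. The others contribute at most $\sum p_S(\bu)\min\{\eps_\bu,K\}$, which vanishes by dominated convergence. This proves the first assertion.

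For $a\ge1$ we have $\psi(ax)\le a^2\psi(x)$, and hence $\psi(x+y)\le4\psi(x)+4\psi(y)$. Since $p_i\le q/b_i$,
\begin{equation}\label{eq:psi}
c_n\,\E\psi\big(\sqrt r|\bar{\bm Y}^{(i)}|/c_n\big)\lesssim\Phi_n+r/c_n\lesssim\Phi_n.
\end{equation}
For martingale differences $\bm\eta_j$ and $0<t\le1$,
\begin{equation}\label{eq:trunc}
\P\Big(\Big|\sum_j\bm\eta_j\Big|>t\Big)\lesssim t^{-2}\sum_j\E\psi(|\bm\eta_j|).
\end{equation}
To see this, split each term according to whether $|\bm\eta_j|\le1$, recentre both parts, and bound the two sums in $L^2$ and $L^1$ respectively. Applying \eqref{eq:psi} and \eqref{eq:trunc} to the $O(c_n)$ broods that make up $T$ proves i).

For ii), we may assume $1\le\theta^2<\rho'<\rho$. Then $c_k/c_n\lesssim(\rho')^{k-n}$ for $k\le n$. The vector $\bm\xi_k$ is a sum of $|\bZ_{k-1}|$ centred broods. Multiply each of them by the indicator of $\{|\bZ_{k-1}|\le Kc_k\}$. As $\sup_k|\bZ_{k-1}|/c_k<\infty$ almost surely, this changes nothing outside an event whose probability vanishes as $K\to\infty$. For the modified terms, listed generation by generation, the sum in \eqref{eq:trunc} is
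$$\lesssim K\sum_{k=1}^n\frac{c_k}{c_n}\,\theta^{2(n-k)}\,\Phi_n\lesssim K\Phi_n\to0.$$

For iii), put $\bm y=\bZ_{n-1-l}$. By ii), both $\bZ_nA-\bm yM^{l+1}A$ and $\bZ_{n-1}A-\bm yM^lA$ are $o(c_n/\sqrt r)$ in probability. If $\bm xM^{l+1}A=\bm0$, then $(\bm x-a\bb)M^{l+1}=\bm0$ for some scalar $a$. The matrices $M^l$ and $M^{l+1}$ have the same kernel, so $\bm xM^lA=\bm0$. This inclusion of kernels gives $\|\bm xM^lA\|\lesssim\|\bm xM^{l+1}A\|$ for all $\bm x$. Now take $\bm x=\bm y$ and use Theorem \ref{thm:KS}.
\end{proof}

Choose $L_n\to\infty$ so slowly that the set $F=\{\bu\in\mathcal U:|\bu|\le L_n\}$ satisfies
\begin{equation}\label{eq:F}
\sum_{\bu\in F}\eps_\bu\to0,
\end{equation}
and let $G=\mathcal U\setminus F$. Under $\Q_{n,\bz}$, let the pairs $(N_\bu,C_\bu)$, $\bu\in G$, be independent, with $N_\bu\sim\Po(\mu_\bu)$ and $C_\bu\sim\Bin(|\bu|N_\bu,\varphi)$ given $N_\bu$. (Replace $\varphi$ by $1/2$ if it is larger; along a regular sequence $\varphi\to0$.) Under $\Q_n^0$, let the $C_\bu$, $\bu\in G$, be independent $\Po(\lambda_\bu)$ variables. Distances involving these measures refer to the law of $(C_\bu)_{\bu\in G}$.

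\begin{lem}\label{lem:pois}
Suppose $\Phi_n\to0$. Along a regular sequence, the law of $(C_\bu)_{\bu\in G}$ is within $o(1)$ of $\Q_{n,\bz}$ in total variation. Moreover, with $\bar\Q_n=\E^*\Q_{n,\bZ_{n-1}}$,
\begin{equation}\label{eq:lower}
d_n\ge\dtv(\bar\Q_n,\Q^0_n)-o(1).
\end{equation}
\end{lem}

\begin{proof}
Let $T_G=\sum_G|\bu|N_\bu$, so that $\E T_G/m=\pi_\bz(G)\to0$. Given the population, the sampled individuals among these $T_G$ form a uniform subset of hypergeometric size. Independent selection with probability $\varphi$ gives a uniform subset of size $\Bin(T_G,\varphi)$. Pass from the first size law to the second through $\Bin(r,T_G/T)$, $\Po(rT_G/T)$ and $\Po(\varphi T_G)$. By (F1)--(F3), the total cost is at most
$$\frac{2r}T+\frac{T_G}T+\sqrt r\,\Big|1-\frac Tm\Big|+\varphi,$$
which vanishes in probability by Lemma \ref{lem:fluct} i).

The number of type $i$ parents with a brood in $G$ is $\Bin(z_i,p_i(G))$, and given this number their broods are i.i.d. Replacing these $l$ numbers by Poisson variables costs at most $\sum_ip_i(G)\to0$, and makes the $N_\bu$, $\bu\in G$, independent $\Po(\mu_\bu)$ variables. This proves the first claim.

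In the same way, for any law $\pi$ on $\mathcal U$,
\begin{equation}\label{eq:iid}
\text{under $\pi^{\otimes r}$, the law of $(C_\bu)_{\bu\in G}$ is within $\pi(G)$ of }\textstyle\bigotimes_{G}\Po(r\pi(\bu)).
\end{equation}
Take $\pi=p_S$ and use \eqref{eq:mix} and bounded convergence to obtain \eqref{eq:lower}.
\end{proof}

For the lower bounds, split $G$ into the finite set $G_1=\{\bu\in G:\eps_\bu\le1\}$ and $G_2=G\setminus G_1$. Put $\alpha_n=\sum_{G_1}\delta_\bu$ and $\beta_n=\sum_{G_2}\lambda_\bu$. By \eqref{eq:F},
\begin{equation}\label{eq:ab}
\Delta_n(r)\le\alpha_n+\beta_n+o(1).
\end{equation}
On $G_1$ we use a weighted dispersion statistic, of a kind familiar from identity testing \cite{VV}:
$$S=\sum_{\bu\in G_1}\omega_\bu\big[(C_\bu-\lambda_\bu)^2-C_\bu\big],\qquad\omega_\bu=\min\{1,\eps_\bu/\lambda_\bu\}.$$

\begin{lem}\label{lem:S}
Under $\Q_n^0$, $\E S=0$ and $\E S^2\le2\alpha_n$. Under $\Q_{n,\bz}$, along a regular sequence,
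$$\E S=(w^{-1}+o(1))\alpha_n+\chi_n,\qquad\Var S\lesssim\alpha_n+\chi_n,\qquad\text{where }0\le\chi_n\lesssim r\big\|\bz/|\bz|-\bb\big\|^2.$$
\end{lem}

\begin{proof}
Fix $\bu\in G_1$ and drop the subscript. We have
\begin{equation}\label{eq:w}
\omega\lambda\eps=\delta,\qquad\omega^2\lambda^2\le\delta,\qquad\omega\le1,\qquad\omega\lambda\le1.
\end{equation}
For $C\sim\Po(\lambda)$, the variable $(C-\lambda)^2-C$ has mean $0$ and variance $2\lambda^2$. This gives the first claim.

Under $\Q_{n,\bz}$, $C$ is compound Poisson with cumulants $k_j=\mu\E J^j$, where $J\sim\Bin(|\bu|,\varphi)$. Put $g=k_1-\lambda=r\pi_\bz(\bu)-\lambda$ and $\bar C=C-k_1$. Then
$$(C-\lambda)^2-C=(\bar C^2-\bar C)+2g\bar C+g^2-k_1.$$
By \eqref{eq:reg} and $|\bu|>L_n$, its mean is
$$k_2-k_1+g^2=\mu\varphi^2|\bu|(|\bu|-1)+g^2=(w^{-1}+o(1))\lambda\eps+g^2,$$
uniformly on $G_1$. Also $k_2\lesssim\lambda$. In terms of falling factorials, $J^2(J-1)^2=(J)_4+4(J)_3+2(J)_2$, and $\E(J)_j\le(\varphi|\bu|)^j$. Therefore
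$$\Var(\bar C^2-\bar C)=2k_2^2+k_4-2k_3+k_2=2k_2^2+\mu\E J^2(J-1)^2\lesssim\lambda^2+\lambda\eps,$$
while $\Var(2g\bar C)\lesssim g^2\lambda$. Sum over $G_1$ using \eqref{eq:w}, with $\chi_n=\sum_{G_1}\omega_\bu g_\bu^2$. Finally, $\chi_n\le\sum\lambda_\bu(\pi_\bz(\bu)/p_S(\bu)-1)^2$, and \eqref{eq:reg} applies.
\end{proof}

\subsection{Proof of Lemma \ref{lem:D}}

\begin{proof}
Since $\rho>1$, some $\bu\in\mathcal U$ has $|\bu|\ge2$. Mark one pair of siblings in each family with brood $\bu$. Given the population, the number of marked pairs inside the sample has mean $N_\bu r(r-1)/(T(T-1))$. This tends to infinity in probability by \eqref{eq:reg} and \eqref{eq:lln}. The inclusion events of disjoint pairs are negatively correlated, so the variance is at most the mean. Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:H}}

\begin{proof}
Both laws give mass at least $1-\lambda$ to zero, so $H^2\le2\lambda$.

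The number of families sampled exactly once is Poisson, with mean $\lambda(1-\varphi)^{k-1}\in[\lambda-\lambda\eps,\lambda]$. The probability that some family is sampled more than once is at most $\mu\eps^2/2=\lambda\eps/2$. Hence $H^2\le2\dtv\le3\lambda\eps$. If $\mu\le1$, this is at most $3\eps^2$ and we are done.

Let $\mu>1$, and let $P$ be the mixture of $\Po(\theta)$ over $\theta=\eps N$. By (F1) and (F2),
$$H^2(\mathcal L(C),P)\le\varphi^2/(1-\varphi)\le2\eps^2.$$
To compare $P$ with $\Po(\lambda)$ we use the standard observation that equal means cancel the linear term of the likelihood ratio. Put $y=(\theta-\lambda)/\sqrt\lambda$ and
$$g_\theta(x)=e^{\lambda-\theta}(\theta/\lambda)^x-1-y\,\frac{x-\lambda}{\sqrt\lambda}.$$
With norms taken under $\Po(\lambda)$, we have $\|g_\theta\|_2^2=e^{y^2}-1-y^2\le y^4$ if $|y|\le1$, and $\|g_\theta\|_1\le2+|y|\le3y^4$ if $|y|>1$. Since $\E y=0$, the density of $P$ with respect to $\Po(\lambda)$ is $1+g$, where $g=g'+g''$ with $g'=\E[g_\theta;|y|\le1]$ and $g''=\E[g_\theta;|y|>1]$. Pointwise,
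$$(\sqrt{1+g}-1)^2\le\min\{g^2,|g|\}\le4(g')^2+2|g''|.$$
By Jensen's inequality, $H^2(P,\Po(\lambda))\le6\E y^4=6\eps^2(3+1/\mu)\le24\eps^2$. The triangle inequality gives $H^2(\mathcal L(C),\Po(\lambda))\le2(2+24)\eps^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
We use Theorem \ref{thm:mom}, whose proof below does not depend on this one.

\medskip\noindent\textbf{Step 1: part iii) and sufficiency in i).}
Assume \eqref{C1}, so that $\Delta_n(r)\to0$ and $\Phi_n\to0$. Fix a regular sequence. On $\{T\ge r\}$ the sample is uniformly ordered given its counts, as is an i.i.d.\ sample. It therefore suffices to compare counts. By Lemma \ref{lem:H} and \eqref{eq:reg},
$$H^2\Big(\Q_{n,\bz},\bigotimes\nolimits_G\Po(r\pi_\bz(\bu))\Big)\lesssim\Delta_n(r)\to0.$$
With Lemma \ref{lem:pois} and \eqref{eq:iid}, this shows that the laws of $(C_\bu)_{\bu\in G}$ under $P_{n,\bz}$ and $\pi_\bz^{\otimes r}$ are within $o(1)$.

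Condition on these counts and on the population. The remaining $r-\sum_GC_\bu$ reports are drawn without replacement from an urn with $|\bu|N_\bu$ balls of each colour $\bu\in F$. Let $\hat\pi$ be the colour distribution of this urn. In the i.i.d.\ model the remaining reports are independent with law $\pi_\bz(\cdot\mid F)$. By (F1) and (F3), the two conditional laws differ by at most
\begin{equation}\label{eq:inside}
\frac{r\,\#F}{T-T_G}+\sqrt r\,H\big(\hat\pi,\pi_\bz(\cdot\mid F)\big).
\end{equation}
The first term vanishes in probability by \eqref{eq:F}, since $(T-T_G)/c_n\to w$ in probability. For the second, the inequality $\big\|\bm x/\|\bm x\|-\bm y/\|\bm y\|\big\|\le2\|\bm x-\bm y\|/\|\bm y\|$ gives
$$rH^2\big(\hat\pi,\pi_\bz(\cdot\mid F)\big)\le\frac{4r}{m\pi_\bz(F)}\sum_{\bu\in F}|\bu|\big(\sqrt{N_\bu}-\sqrt{\mu_\bu}\big)^2.$$
Since $\E(\sqrt{N_\bu}-\sqrt{\mu_\bu})^2\le\Var(N_\bu)/\mu_\bu\le1$, the right side has mean $\lesssim\sum_F\eps_\bu\to0$. So \eqref{eq:inside} vanishes in probability, and iii) follows.

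By (F1) and \eqref{eq:reg}, $\dtv(\pi_\bz^{\otimes r},p_S^{\otimes r})\lesssim\sqrt r\,\|\bz/|\bz|-\bb\|$. If \eqref{C2} also holds, Lemma \ref{lem:fluct} iii) and \eqref{eq:mix} now give $d_n\to0$.

\medskip\noindent\textbf{Step 2: the type proportions.}
Under $p_S$, the vector $\bm X/|\bm X|$ has mean $\bb M/\rho=\bb$. So $\sqrt r(\bm U_n-\bb)\to\mathcal N(\bm0,\Sigma)$ in the i.i.d.\ model. If $d_n\to0$, the same holds under $\P^*$, and Theorem \ref{thm:mom} gives \eqref{C2}. If instead $\sqrt r\|\bm B_n\|\to\infty$ in $\P^*$-probability, then so does $\sqrt r\|\bm U_n-\bb\|$, by the same theorem. Hence $d_n\to1$.

\medskip\noindent\textbf{Step 3: necessity of \eqref{C1}.}
Suppose that $d_n\to0$ but $r_n\ge aR_n$ along a subsequence, for some $a\in(0,1)$. Decrease $r_n$ to $\lfloor aR_n\rfloor$. Then $d_n\to0$ still holds, $a^2/2\le\Delta_n(r)\le1$ for large $n$, and $\Phi_n\to0$. By \eqref{eq:lower},
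\begin{equation}\label{eq:contra}
\dtv(\bar\Q_n,\Q_n^0)\to0.
\end{equation}
As $\Delta_n(r)\le1$, we have $\delta_\bu=\lambda_\bu$ on $G_2$, so $\alpha_n,\beta_n\le1$. By \eqref{eq:ab}, Step 2 and Lemma \ref{lem:fluct} iii), we can pass to a subsequence on which
$$\alpha_n\to\alpha,\qquad\beta_n\to\beta,\qquad\alpha+\beta>0,\qquad\sqrt r\|\bm B_{n-1}\|\to0\quad\P^*\text{-almost surely.}$$

\emph{Case $\beta>0$.} The event that $C_\bu=0$ for all $\bu\in G_2$ has $\Q_n^0$-probability tending to $e^{-\beta}$. Its $\Q_{n,\bz}$-probability is $\exp(-\sum_{G_2}\mu_\bu(1-e^{-x_\bu}))$, where
$$x_\bu=-|\bu|\log(1-\varphi)=(w^{-1}+o(1))\eps_\bu$$
uniformly in $\bu$. The function $\kappa(x)=(1-e^{-x})/x$ is decreasing and less than one on $(0,\infty)$. Since $\eps_\bu>1$ on $G_2$, we get $\mu_\bu(1-e^{-x_\bu})\le(1+o(1))\lambda_\bu\kappa(1/w)$ there. By Fatou's lemma, the lower limit of the $\bar\Q_n$-probability is at least $\E^*e^{-\beta\kappa(1/W)}>e^{-\beta}$. This contradicts \eqref{eq:contra}.

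\emph{Case $\alpha>0$.} Write $\Q[\cdot]$ for expectation under $\Q$. Let $S^t=\max\{-t,\min\{S,t\}\}$, so that $|S-S^t|\le S^2/t$. By \eqref{eq:contra} and Lemma \ref{lem:S}, for fixed $t$,
$$\bar\Q_n[S^t]\le2/t+o(1),\qquad\bar\Q_n[(S^t)^2]\le2+o(1).$$
The same lemma gives a continuous function $K$ on $(0,\infty)$ such that, almost surely,
$$\Q_{n,\bZ_{n-1}}[S]\to\alpha/W,\qquad\limsup_n\Q_{n,\bZ_{n-1}}[S^2]\le K(W).$$
Thus $\liminf_n\Q_{n,\bZ_{n-1}}[S^t]\ge\alpha/W-K(W)/t$. Integrate, using Fatou's lemma on $\Omega_k=\{K(W)\le k\}$ and the Cauchy--Schwarz inequality on its complement:
$$\frac2t\ge\alpha\,\E^*[W^{-1};\Omega_k]-\frac kt-\sqrt{2\P^*(\Omega_k^c)}.$$
Letting $t\to\infty$ and then $k\to\infty$ gives a contradiction. This proves i).

\medskip\noindent\textbf{Step 4: the case $r_n/R_n\to\infty$.}
It suffices to show that every subsequence has a further subsequence on which $d_n\to1$. Here $R_n=o(c_n)$, so $\Phi_n(R_n)\to0$ by the first assertion of Lemma \ref{lem:fluct}, whose proof does not need $r$ to be an integer. Since $\Phi_n(ar)\le a\Phi_n(r)$ for $a\ge1$, we may decrease $r_n$ so that $\Phi_n\to0$ while $r_n/R_n\to\infty$.

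Let $r_n'=\lfloor\sqrt{r_nR_n}\rfloor$, and let $\alpha_n',\beta_n'$ be the quantities in \eqref{eq:ab} for this sample size. As $\Delta_n(r_n')\to\infty$, we may assume that one of them tends to infinity.

If $\alpha_n'\to\infty$, use only the first $r_n'$ reports. By Lemma \ref{lem:S} and Chebyshev's inequality, the event $\{S\le(\alpha_n')^{3/4}\}$ has probability tending to one under $\Q_n^0$, and to zero under $\Q_{n,\bz}$ along every regular sequence. So $d_n\to1$ by \eqref{eq:lower}.

If $\beta_n'\to\infty$, use all $r_n$ reports. The set $G_3=\{\bu\in\mathcal U:|\bu|>c_n/r_n'\}$ satisfies
\begin{equation}\label{eq:G3}
\inf_{G_3}\eps_\bu\to\infty,\qquad\bar\lambda:=\sum_{G_3}\lambda_\bu\to\infty,
\end{equation}
and lies in $G$ by \eqref{eq:F}. Passing to a subsequence and shrinking $G_3$, we can keep \eqref{eq:G3} and arrange one of the following:
\begin{itemize}
\item[(a)] $G_3$ is a single point $\bu=\bu_n$, and $\nu_\bu\to\infty$;
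\item[(b)] $\sum_{G_3}\nu_\bu\le K$ for a constant $K$.
\end{itemize}
Indeed, (a) is possible if $\sup_{G_3}\nu_\bu$ is unbounded in $n$. Otherwise, list the points of $G_3$ and stop as soon as the sum of the $\nu_\bu$ exceeds one, if it ever does. Since $\lambda_\bu=\eps_\bu\nu_\bu$, this preserves \eqref{eq:G3}.

Let $C_*=\sum_{G_3}C_\bu$ and $T_*=\sum_{G_3}|\bu|N_\bu$. Under $\Q_n^0$, the variable $(C_*-\bar\lambda)/\sqrt{\bar\lambda}$ has mean zero and variance one. Under $\Q_{n,\bz}$, we have $\E(C_*-\varphi T_*)^2\le r\pi_\bz(G_3)\le2\bar\lambda$. By \eqref{eq:lower}, it therefore suffices to prove that for every fixed $t$,
\begin{equation}\label{eq:anti}
\E^*\Q_{n,\bZ_{n-1}}(E_n)\to0,\qquad\text{where }E_n=\big\{|\varphi T_*-\bar\lambda|\le t\sqrt{\bar\lambda}\big\}.
\end{equation}

In case (a), $E_n$ confines $N_\bu$ to an interval of length $O(\sqrt{\nu_\bu/\eps_\bu})=o(\sqrt{\mu_\bu})$. The point masses of $\Po(\mu_\bu)$ are $O(\mu_\bu^{-1/2})$ and $\mu_\bu\to\infty$, so \eqref{eq:anti} follows by bounded convergence.

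In case (b), put $\Xi=T_*/(c_np_S(G_3))$, so that $\varphi T_*/\bar\lambda=\Xi c_n/m$. For any $\eta>0$ we have $E_n\subset\{|\Xi-w|\le\eta\}$ for large $n$. The law $\Pi_n=\bigotimes_{G_3}\Po(\nu_\bu)$ does not depend on $\bz$. The density of $\bigotimes_{G_3}\Po(\mu_\bu)$ with respect to it has second moment
$$\exp\sum_{G_3}\frac{(\mu_\bu-\nu_\bu)^2}{\nu_\bu}\le e^{K(w+1)^2}.$$
By the Cauchy--Schwarz inequality, $\Q_{n,\bz}(E_n)\le e^{K(w+1)^2/2}\,\Pi_n(|\Xi-w|\le\eta)^{1/2}$ for large $n$. Jensen's inequality and Fubini's theorem now give, for every $k$,
$$\limsup_n\E^*\Q_{n,\bZ_{n-1}}(E_n)\le\P^*(W>k)+e^{K(k+1)^2/2}\sup_y\P^*(|W-y|\le\eta)^{1/2}.$$
If $W$ has no atoms under $\P^*$, we obtain \eqref{eq:anti} by letting $\eta\to0$ and then $k\to\infty$.

It remains to rule out atoms. Let $W^{(i)}$ be the limit for an ancestor of type $i$. Given $\mathcal F_k$, the variable $\rho^kW$ is a sum of independent terms, $Z_{k,i}$ of which are copies of $W^{(i)}$. If every $W^{(i)}$ were a constant $w_i$, necessarily positive, then $\sum_jY_j^{(i)}w_j=\rho w_i$ and $\mathcal U$ would be finite. This is impossible, because $G_3$ is nonempty and $c_n/r_n'\to\infty$. So some $W^{(i)}$ is not constant, and (F4) gives, for $y>0$,
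$$\P(W=y)\lesssim\E\big[\min\{1,Z_{k,i}^{-1/2}\};\bZ_k\ne\bm0\big]\to0\qquad(k\to\infty).$$
This completes the proof of ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:spec}}

\begin{proof}
We have the decomposition
\begin{equation}\label{eq:dec}
\bZ_nA=\bZ_0M^nA+\bm V_n,\qquad\bm V_n=\sum_{k=1}^n\bm\xi_kM^{n-k}A.
\end{equation}
Let $P=\lim_j\rho^{-j}M^j$ be the Perron projection. Since $PA=0$ and $A(I-P)=I-P$, the norms of $M^jA$ and $M^j(I-P)$ are comparable. By the Jordan form, $\|M^jA\|\asymp j^{h-1}\gamma^j$ if $\gamma>0$, and $M^jA=0$ for large $j$ if $\gamma=0$.

\medskip\noindent\textbf{Part i).}
Assume \eqref{C1} and take $\gamma<\theta<\sqrt\rho$. Lemma \ref{lem:fluct} ii) gives $\sqrt r\,\bm V_n/c_n\to\bm0$ in probability. Also $\sqrt r\|M^nA\|/c_n\lesssim\theta^n/\sqrt{c_n}\to0$. Hence \eqref{C2} holds, and Theorem \ref{thm:main} applies.

\medskip\noindent\textbf{Part ii).}
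We claim that for positive numbers $a_n$, along any subsequence,
\begin{equation}\label{eq:claim}
a_ns_n\to\infty\quad\implies\quad a_n\|\bZ_nA\|\to\infty\ \text{ in $\P^*$-probability.}
\end{equation}
Granting this, take $a_n=\sqrt r\rho^{-n}$. Then $a_n^2s_n^2=r/\Gamma_n$ and $a_n\|\bZ_nA\|=(W+o(1))\sqrt r\|\bm B_n\|$. If $r/\Gamma_n\to0$, Markov's inequality gives \eqref{C2}. Conversely, under \eqref{C2} there are $k_n\to\infty$ with $k_na_n\|\bZ_nA\|\to0$ in probability, and \eqref{eq:claim} applied to $k_na_n$ forces $r/\Gamma_n\to0$. Finally, if $r/\Gamma_n\to\infty$, then $\sqrt r\|\bm B_n\|\to\infty$ in probability. Part ii) now follows from Theorem \ref{thm:main}, applied separately to the indices with $R_n\le\Gamma_n$ and to the others.

To prove \eqref{eq:claim}, let $\E_\bb$ refer to an ancestor whose type is drawn from $\bb$. Then $\E_\bb\bZ_k=\rho^k\bb$, and
$$\sigma_n^2:=\E_\bb\|\bm V_n\|^2=\sum_{k=0}^{n-1}\rho^kt_{n-1-k},\qquad t_j=\sum_ib_i\,\E\|\bar{\bm Y}^{(i)}M^jA\|^2.$$
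For each fixed initial type, $\E\|\bm V_n\|^2\lesssim\sigma_n^2$. If $a_n\sigma_n$ is bounded, then $a_n\|\bZ_0M^nA\|\to\infty$, and \eqref{eq:claim} follows from \eqref{eq:dec}. Passing to subsequences, we may thus assume $a_n\sigma_n\to\infty$.

For $n>l$, the Cayley--Hamilton theorem gives $t_{n-1}\lesssim t_{n-2}+\dots+t_{n-1-l}\le\sigma_{n-1}^2$. So $\sigma_n^2=\rho\sigma_{n-1}^2+t_{n-1}\lesssim\sigma_{n-1}^2$, and
\begin{equation}\label{eq:shift}
a_n\sigma_{n-k}\to\infty\quad\text{for every fixed }k.
\end{equation}

Next, view $\bm V_n$ as the limit of a martingale with one increment for each individual in generations $0,\dots,n-1$. Let $\mathcal S_{k,i}^2$ be the sum of the squared norms of the increments of the type $i$ individuals in generation $k$. By (F6) and convexity of the Euclidean norm,
$$\big(\E_\bb\|\bm V_n\|^{3/2}\big)^{2/3}\gtrsim\E_\bb\Big(\sum_{k,i}\mathcal S_{k,i}^2\Big)^{1/2}\ge\Big(\sum_{k,i}(\E_\bb\mathcal S_{k,i})^2\Big)^{1/2}.$$
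The same convexity, conditionally on $\mathcal F_k$, gives
$$\E_\bb\mathcal S_{k,i}\ge\E_\bb\big[Z_{k,i}^{1/2}\big]\;\E\|\bar{\bm Y}^{(i)}M^{n-1-k}A\|.$$
The first factor is positive for every $k$, and is $\gtrsim\rho^{k/2}$ by Theorem \ref{thm:KS} and Fatou's lemma. As functions of an $l\times l$ matrix $A'$, the seminorms $\E\|\bar{\bm Y}^{(i)}A'\|$ and $(\E\|\bar{\bm Y}^{(i)}A'\|^2)^{1/2}$ have the same kernel, so they are equivalent. We conclude that $(\E_\bb\|\bm V_n\|^{3/2})^{2/3}\gtrsim\sigma_n$.

Hence, for each large $n$, there are an initial type and a coordinate $\zeta$ of $\bm V_n$ with $\|\zeta\|_{3/2}\gtrsim\sigma_n$ and $\|\zeta\|_2\lesssim\sigma_n$. As $\zeta$ is centred, the same bounds hold for $\zeta-\zeta'$, where $\zeta'$ is an independent copy. By H\"older's inequality,
$$\E|\zeta-\zeta'|^{3/2}\le(\eta\sigma_n)^{3/2}+\|\zeta-\zeta'\|_2^{3/2}\,\P(|\zeta-\zeta'|>\eta\sigma_n)^{1/4}.$$
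So $\P(|\zeta-\zeta'|>\eta\sigma_n)\ge2\eta$ for a small $\eta>0$ that does not depend on $n$. This implies $\Lambda(\zeta,\eta\sigma_n)\le\sqrt{1-2\eta}\le1-\eta$.

Given $\mathcal F_k$, the vector $\bZ_nA$ is a constant plus a sum of independent copies of $\bm V_{n-k}$, one started from each individual in generation $k$. Apply (F4) to the coordinate just found, at time $n-k$:
$$\P\big(\|\bZ_nA\|\le\eta\sigma_{n-k}/2,\ \bZ_k\ne\bm0\big)\lesssim\E\Big[\min\big\{1,(\min_iZ_{k,i})^{-1/2}\big\};\bZ_k\ne\bm0\Big].$$
The right side does not depend on $n$ and vanishes as $k\to\infty$. With \eqref{eq:shift}, this proves \eqref{eq:claim}.

\medskip\noindent\textbf{Part iii).}
For every $K$, dominated convergence gives
$$\Delta_n(K\rho^{n/2})\le K^2\sum_\bu|\bu|^2\min\{\rho^{-n},q(\bu)\}\to0.$$
Hence $R_n/\rho^{n/2}\to\infty$. By \eqref{eq:dec} and orthogonality of martingale increments,
\begin{equation}\label{eq:sn}
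s_n^2=\|\bZ_0M^nA\|^2+\sum_{k=0}^{n-1}\sum_{i=1}^l(\bZ_0M^k)_i\,\E\|\bar{\bm Y}^{(i)}M^{n-1-k}A\|^2.
\end{equation}
Thus $s_n^2\lesssim\sum_{j=0}^n\rho^{n-j}\|M^jA\|^2$. For $l\ge2$ this sum has order $\rho^n$, $n^{2h-1}\rho^n$ or $n^{2h-2}\gamma^{2n}$ in the three cases, and for $l=1$ it is zero. If the sum of the covariance matrices is nonsingular, then $\sum_i\E\|\bar{\bm Y}^{(i)}A'\|^2\asymp\|A'\|^2$. Also $(\bZ_0M^k)_i\gtrsim\rho^k$ for all $i$ and all $k$ beyond some $k_0$. The terms of \eqref{eq:sn} with $k\ge k_0$ then give the matching lower bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mom}}

\begin{proof}
By \eqref{eq:reg} and \eqref{eq:lln}, the proportion $|\bu|N_\bu/T$ of individuals with brood $\bu$ tends to $p_S(\bu)$ in $\P^*$-probability. By Scheff\'e's lemma these proportions converge in total variation, in probability. Give each individual with brood $\bu$ the bounded value $\bu/|\bu|$. The population covariance of these values tends to $\Sigma$ in probability. Their population mean is exactly
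$$\frac1T\sum_\bu N_\bu\bu=\frac{\bZ_n}{|\bZ_n|}=\bb+\bm B_n.$$
Apply (F5) along subsequences on which the covariance converges almost surely. This gives
$$\E^*\big[e^{\mathrm i\sqrt r\langle\bm t,\bm U_n-\bb-\bm B_n\rangle}\,\big|\,\mathcal F_n\big]\to e^{-\bm t\Sigma\bm t^\top/2}\quad\text{in probability.}$$
As $\bm B_n$ is $\mathcal F_n$-measurable, the first two claims follow. The last follows from \eqref{eq:cf} and L\'evy's continuity theorem.
\end{proof}

\subsection{Proof of Proposition \ref{prop:R}}

\begin{proof}
In every case $c_n=\rho^n$, which we denote by $x$. By \eqref{eq:scale}, it suffices to find $f=f_n$ with $\Delta_n(fx)\asymp1$, for then $R_n\asymp fx$. For $r=fx$,
$$\delta_\bu=f^2|\bu|^2\min\Big\{1,\ \nu_\bu,\ \frac{\nu_\bu}{f|\bu|}\Big\},\qquad\nu_\bu\asymp xq(\bu).$$
For bounded support, $f=1$ works. In the other cases we use that $\mathbb N^l$ contains $\asymp k^{l-1}$ vectors with $|\bu|=k$.

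In the second and third rows put $K_n=n/\log n$ and $K_n=n$ respectively. For a small constant $\eta>0$ and large $n$, we have $\nu_\bu\ge1$ when $\eta K_n/2\le|\bu|\le\eta K_n$, and $\nu_\bu\le e^{-\eta|\bu|}$ when $|\bu|\ge K_n/\eta$. So $\Delta_n(fx)\asymp f^2K_n^{l+2}$ whenever $fK_n\le1$, and we take $f=K_n^{-(l+2)/2}$.

In the last three rows put $K_n=x^{1/(l+a)}$. Whenever $fK_n\le1$,
$$\Delta_n(fx)\asymp f^2K_n^{l+2}+xf^2\sum_{K_n<k\le1/f}k^{1-a}+xf\sum_{k>1/f}k^{-a}.$$
This has order $f^2K_n^{l+2}$ if $a>2$, order $xf^2(1+\log\frac1{fK_n})$ if $a=2$, and order $xf^a$ if $1<a<2$. Take $f=K_n^{-(l+2)/2}$, $f=(nx)^{-1/2}$ and $f=x^{-1/a}$ respectively. Each choice satisfies $fK_n\le1$.
\end{proof}

\end{document}
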